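# Efficient Cooperative Inference: Polynomial-Size Sample Compression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher who chooses data with the learner in mind can convey a large body of experience through a few examples. A number of examples polynomial in the VC dimension $d$ is now known to suffice, but the known way of interpreting so few examples takes time exponential in $d$. We remove this obstacle. We construct a probabilistic learner and a teacher such that, for every concept space and every finite pool of data labeled by one of its concepts, $O(d^4\log^6 d)$ examples from the pool transmit each of its labels with high probability. Both agents run in polynomial time given an oracle for empirical risk minimization, and the learner's time does not depend on the pool. The guarantee holds whichever of the best-fitting concepts the learner prefers. We also prove that probabilistic inference is indispensable: a deterministic learner with the same oracle needs exponentially many examples or exponentially many calls.

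## 1 INTRODUCTION

Choosing examples for someone else is a basic operation in pedagogy (Shafto et al., 2014), in machine teaching (Goldman and Kearns, 1995; Zhu, 2015), and in explaining a model through its training data. Yang et al. (2018) asked when such cooperation succeeds. They measured success by the Transmission Index and showed that, for square likelihood matrices with a positive diagonal, their form of cooperative inference is perfect exactly when the matrix is triangular up to permutation. Their larger aim was a model that a small part of its data can explain. This raises a general question. Can every learnable model be explained by a few of its own examples, with a feasible amount of computation?

Without the computational requirement, this is the sample compression problem of Littlestone and Warmuth (1986). For $m$ data points and VC dimension $d$, the earlier general constructions in the table below either keep more examples as $m$ grows or pay a price exponential in $d$. The quadratic bound has since been sharpened to $O(d^2)$ (see Section 5).

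| Construction | Examples kept | Oracle calls by the learner |
|---|---|---|
| Boosting (Freund, 1995) | $O(d\log m)$ | $O(\log m)$ |
| Moran and Yehudayoff (2016) | $2^{O(d)}$ | $2^{O(d)}$ |
| Cai et al. (2026) | $O(d^2\log^2 d)$ | $2^{O(d\log d)}$ |
| Theorem 4.2 | $O(d^4\log^6 d)$ | $\mathrm{poly}(d)$ |

To our knowledge, Theorem 4.2 is the first construction that is polynomial in $d$ on both counts. Its teacher is efficient as well. Theorem 3.3 shows that no deterministic oracle learner can do the same, so the step from deterministic to probabilistic teaching advocated by Yang et al. (2018) yields an exponential gain.

Section 2 defines a pointwise version of the Transmission Index and the model of computation. Section 3 relates the index to sample compression and proves the lower bound. Section 4 presents the learner and the main theorem. Sections 5 and 6 discuss earlier work and open questions. Proofs that are sketched in the main text are given in full in the Supplementary Material.

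## 2 THE POINTWISE TRANSMISSION INDEX

We consider a teacher who can use only the data it has observed, and a learner who does not know what those data are.

**Definition 2.1.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a *concept space* of VC dimension at most $d$, where $d\ge1$. A *task* consists of a finite *pool* $S\subseteq\mathcal X$ of size $m\ge 1$ and a *target* $c\in\mathcal H$. A *data set* $D$ is a finite sequence of nonempty lists of examples $(x,c(x))$ with $x\in S$. Its size $|D|$ counts examples with repetition. The learner receives $D$, knows neither $S$ nor $c$, and outputs a random concept $h\sim P_L(\cdot\mid D)$.

**Definition 2.2.** The *Pointwise Transmission Index* of $D$ is
$$\mathrm{PTI}(D)=\min_{x\in S}\ \Pr_{h\sim P_L(\cdot\mid D)}\big[h(x)=c(x)\big].$$

The minimum makes this index demanding. Random examples give good accuracy on average over the pool, but here every point must be transmitted, however large the pool is. The next example shows that deliberate mistakes can help.

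**Example 2.3.** Let $\mathcal H$ consist of the zero function and the indicators of single points, and let the target be zero. After any $k$ examples, each unsent point still has a consistent concept that is wrong there. A learner who favors that concept has $\mathrm{PTI}=0$.

Now let the learner pick one of $k$ distinct sent points uniformly at random and insist, against the evidence, that it is positive. Exactly one concept remains, and $\mathrm{PTI}=1-1/k$ whatever the learner's preferences.

**Proposition 2.4.** *Suppose that $\mathrm{PTI}(D)\ge 3/4$. The majority vote of $t$ independent outputs is correct at any given point of $S$ with probability at least $1-e^{-t/8}$. It is correct on all of $S$ with probability at least $1-me^{-t/8}$.*

*Proof.* Apply Hoeffding's inequality at each point, and then a union bound. $\square$

The Transmission Index of Yang et al. (2018) is the probability of recovering the target exactly, averaged over targets. For concepts restricted to the pool, Proposition 2.4 brings it arbitrarily close to one without further data.

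**Definition 2.5 (Oracle).** An *empirical risk minimization oracle* receives finitely many labeled points with nonnegative weights. It returns a concept whose mistakes have the least total weight, together with its labels on those points. Some labels may be declared mandatory, in which case the oracle reports whether they can be met. An *oracle learner* handles points only by comparing them for equality and passing them to the oracle. Running time counts oracle calls and elementary operations on real numbers.

Mandatory labels add no power, since they can be simulated by large weights. A learner predicts at a query point by including that point in its oracle calls, possibly with weight zero.

## 3 CONNECTION TO SAMPLE COMPRESSION

We now relate the index to the classical notion of explaining a sample by a subsample. We then show that deterministic reconstruction cannot be both short and fast.

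**Definition 3.1.** A *sample compression scheme of size $k$* maps each task to a sequence of at most $k$ of its examples and at most $k$ further bits. From these alone, a reconstruction map produces a function on $\mathcal X$ that agrees with $c$ on $S$.

**Proposition 3.2.** *Fix a learner. If every task has a data set with $|D|\le k$ and $\mathrm{PTI}(D)>1/2$, then $\mathcal H$ has a sample compression scheme of size $k$.*

*Proof.* Keep the examples of $D$ in order, with one bit each to mark the ends of lists. Reconstruct the function that gives each point its more probable label under $P_L(\cdot\mid D)$. $\square$

**Theorem 3.3 (Deterministic inference is exponentially costly).** *Suppose that $(k+1)(2Q+1)<2^d$. There are a finite concept space of VC dimension at most $d$, an oracle, and a task with the following property. Given any $k$ examples and any side information, every deterministic oracle learner that makes at most $Q$ calls per query mislabels some point of the pool.*

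*Proof.* Let $M=2^d$. The points are the pairs $(y,A)$ with $y\in\{0,1\}$, $A\subseteq\{1,\dots,M-1\}$ and $|A|\le 2Q+1$. The concepts are
$$h_i(y,A)=y\oplus\mathbf 1[i\in A],\qquad i=1,\dots,M.$$
There are $2^d$ concepts, so the VC dimension is at most $d$. The pool contains all points, the target is $h_M$, and the oracle returns the minimizer of least index.

Fix the examples and the side information. Call $i<M$ a *copy* if $h_i$ agrees with the target on all sent points. There are at least $M-1-k(2Q+1)\ge 2Q+1$ copies.

We simulate the learner on a query point $x$ and assign the values $h_i(x)$ as we go. For each call, take the concepts that meet its mandatory labels on the sent points. Rank them by their loss on the sent points, and then by index. The oracle's answer is determined by the first ranked concept with value $0$ at $x$ and the first with value $1$.

Assign the values $0$ and $1$ to the first two unassigned concepts in the ranking, or to as many as exist. Now either the whole ranking is assigned, or both values occur in an assigned initial segment. In both cases the answer is determined. The target never receives a value, because whenever it is ranked all copies precede it, and at least two of them are still unassigned.

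At the end, at most $2Q$ values are assigned. Choose an unassigned copy $i^*$. For $y\in\{0,1\}$, let $A_y$ consist of $i^*$ and the indices assigned the value $1-y$. The points $(0,A_0)$ and $(1,A_1)$ both agree with the assignment. Neither was sent, because both sets contain $i^*$. The learner therefore gives them the same label, whereas the target does not. $\square$

## 4 EFFICIENT COOPERATIVE INFERENCE

Our learner extends Example 2.3. It narrows down the concept space by committing to labels that it chooses by coin tosses. The teacher supplies points at which to do so, together with examples that reveal which commitments are harmless.

For a distribution $p$ on $S$, write $p(h)=\Pr_{x\sim p}[h(x)\ne c(x)]$. We identify a list $B$ of examples with its empirical distribution, so $B(h)$ is the fraction of $B$ that $h$ mislabels. For $V\subseteq\mathcal H$, put
$$\ell_p(V)=\min_{h\in V}p(h),\qquad V^{u,y}=\{h\in V:h(u)=y\},$$
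with $\ell_p(\emptyset)=\infty$. A *version space* is a nonempty set of concepts defined by finitely many mandatory labels. These labels need not be true.

**Definition 4.1 (Splitting learner).** Fix a temperature $\tau>0$. Given a version space $V$ and a set of points $U$, the learner may do nothing (option $0$) or *split* at some $u\in U$. The options have costs
$$a^p_0(V)=\ell_p(V),\qquad a^p_u(V)=\tfrac12\big(\ell_p(V^{u,0})+\ell_p(V^{u,1})\big),$$
which define the policy
$$\pi^p(i\mid V)=\frac{\exp(-a_i^p(V)/\tau)}{\sum_{j\in\{0\}\cup U}\exp(-a_j^p(V)/\tau)}.\tag{1}$$
On a data set $D=(U_1,B_1,\dots,U_R,B_R,B_*)$, the learner starts from $V_0=\mathcal H$ and proceeds as follows.

1. In round $t$, it selects $u\in U_t$ with probability $\frac12\pi^{B_t}(u\mid V_{t-1})$, and selects nothing with the remaining probability.
2. If it selected $u$, it tosses a fair coin $y$ and sets $V_t=V_{t-1}^{u,y}$. Otherwise $V_t=V_{t-1}$.
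3. After round $R$, it outputs any $h\in V_R$ that minimizes $B_*(h)$.

A split with an empty side has infinite cost, so $V_t$ is never empty. Round $t$ takes $2|U_t|+1$ oracle calls.

**Theorem 4.2 (Efficient cooperative inference).** *For every $d\ge1$ and $0<\varepsilon\le1/2$ there is a temperature $\tau$ such that the following holds. For every concept space of VC dimension at most $d$ and every task, there is a data set $D$ of size*
$$|D|=O\!\left(d^4\,\varepsilon^{-5}\log^6(d/\varepsilon)\right)$$
*such that, for every $x\in S$,*
$$\Pr\big[\text{every minimizer of }B_*\text{ over }V_R\text{ agrees with }c\text{ at }x\big]\ \ge\ 1-\varepsilon.\tag{2}$$
*In particular, $\mathrm{PTI}(D)\ge1-\varepsilon$. Given the oracle, the learner runs in time $\mathrm{poly}(d,1/\varepsilon)$, and a randomized teacher finds such a $D$ with probability at least $1-\delta$ in expected time $\mathrm{poly}(m,d,1/\varepsilon,\log(1/\delta))$.*

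The proof uses the parameters
$$\gamma=\frac\varepsilon2,\qquad G=\lceil K\ln(d/\gamma)\rceil,\qquad \tau=\frac{\gamma}{200\,dG^2},\qquad \kappa=\frac{\tau\gamma}{128},$$
where $K$ is a large absolute constant. It also uses two list sizes $n,b=O(d^3G^4/\gamma^4)$, specified in Section 7.1.

The learner's commitments may exclude the target, so we need a measure of the damage they do.

**Definition 4.3.** The *risk* of a random version space $V$ is
$$\mathrm{risk}(V)=\max_p\ \mathbb E\,\ell_p(V),$$
where $p$ ranges over the distributions on $S$.

The first lemma says that, while the risk is small, the teacher can either finish or find useful splitting points.

**Lemma 4.4.** *Let $V$ be a random version space with finitely many values and risk $v\le\gamma/4$. At least one of the following holds.*

*(a) There is a list $B$ of $b$ examples such that, for every $x\in S$, the probability that some minimizer of $B$ over $V$ errs at $x$ is at most $\gamma$.*

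*(b) There are a set $U\subseteq S$ with $|U|\le n$ and random concepts $g,g'\in V$ that differ somewhere on $U$ with probability at least $\gamma/8$. Each of $g,g'$ errs at each $x\in S$ with probability at most $v+5\kappa$.*

*Proof sketch (see Section 7.2).* Suppose that (a) fails. We collect many failed attempts whose average is accurate at every point, although each attempt is inaccurate at some point of its own. We then halve the collection repeatedly until one attempt is left. Whenever disagreement with the average begins to concentrate at a point, we add that point to $U$ and set aside the part responsible. The parts set aside form $g'$. $\square$

The teacher cannot afford to describe $g$ and $g'$, because $V$ may take exponentially many values. The second lemma shows that one list of examples lets the learner find good splits for itself.

**Lemma 4.5.** *In case (b), there is a list $B$ of $b$ examples such that the round $(U,B)$ makes a split with probability $q\ge\gamma/(256G)$ and produces a version space of risk at most $v+12\tau Gq$.*

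*Proof sketch (see Section 7.3).* Consider the game between a splitting policy and a distribution $p$ on the pool, with an entropy bonus for the policy. At equilibrium the policy has the form (1), and (b) forces it to split often. A list $B$ that approximates $p$ reproduces its probabilities within a factor of two. Because of the factor $\frac12$ in Definition 4.1, the learner makes no split more often than the equilibrium policy does. Omitting a split never increases the risk. $\square$

**Lemma 4.6.** *Let $q_t$ be the probability of a split in round $t$. If $|U_t|\le n$ for all $t\le R$, then $\sum_{t\le R}q_t\le d\log_2(nR+1)$.*

*Proof.* Let $N(V)$ be the number of distinct restrictions of concepts in $V$ to $U_1\cup\dots\cup U_R$. A split divides $N(V)$ into positive integers $N_0$ and $N_1$. By concavity,
$$\tfrac12\log_2N_0+\tfrac12\log_2N_1\le\log_2N(V)-1.$$
Hence round $t$ decreases $\mathbb E\log_2N(V)$ by at least $q_t$. This quantity is nonnegative, and by Sauer's lemma it starts at no more than $d\log_2(nR+1)$. $\square$

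*Proof sketch of Theorem 4.2 (see Section 7.4).* The initial risk is zero. The teacher adds rounds from Lemma 4.5 until case (a) occurs. By Lemma 4.6 the split probabilities sum to at most $dG$. Thus the risk stays below $\gamma/4$ and there are $O(dG^2/\gamma)$ rounds. To run in polynomial time, the teacher replaces the learner's distribution by a sample of simulated learners. $\square$

**Corollary 4.7.** *Every concept space of VC dimension at most $d$, with $d\ge2$, has a sample compression scheme of size $O(d^4\log^6d)$ that is efficient given the oracle. Compression takes randomized time $\mathrm{poly}(m,d)$. The label of any sample point is recovered with probability at least $1-\delta$ in time $\mathrm{poly}(d)\log(2/\delta)$.*

*Proof.* Take $\varepsilon=1/4$ in Theorem 4.2 and apply Propositions 2.4 and 3.2. $\square$

**Remark 4.8.** Inequality (2) concerns all minimizers at once. The learner may choose among them by any prior, and the teacher need not know that prior or how the learner's oracle breaks ties.

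**Remark 4.9.** If the labels of the pool fit no concept, the teacher can find a best-fitting concept and teach the part of the pool that it labels correctly, as in David et al. (2016). The learner's expected error rate on the pool then exceeds the optimum by at most $\varepsilon$.

## 5 RELATED WORK

The closest result is that of Cai et al. (2026), who gave the first compression scheme of polynomial size. We take our overall plan from them: refine the concept space gradually, preserve a distribution that is accurate at every point, and bound the total refinement by Sauer's lemma. Their learner votes over one representative for every realizable labeling of the kept points, and they explicitly leave computation aside. Lemmas 4.4 and 4.5 replace this enumeration by a single random path. Hanneke and Shaeiri (2026) report that Y. Huang, W. Huang and Lu, and Li have reduced the size bound to $O(d^2)$.

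Moran and Yehudayoff (2016) gave the first bound independent of the sample size, and Hanneke et al. (2019) made their scheme algorithmic. Its size depends on the dual VC dimension, which can be exponential in $d$. We borrow their sparsification step in Lemma 4.4, where only the logarithm of the dual dimension enters. Theorem 3.3 shows that an exponential cost is unavoidable for deterministic oracle learners.

Other deterministic forms of teaching have their own limits. A scheme that must output one concept of $\mathcal H$, correct on the whole pool, has worst-case size $2^{\Theta(d)}$ (Chernikov, 2026; Hanneke and Shaeiri, 2026). When the pool is a whole finite domain known to the learner, the recursive teaching model of Zilles et al. (2011) needs $\Theta(d^2)$ examples in the worst case (Hu et al., 2017; Benevides et al., 2026).

## 6 DISCUSSION

We asked whether every learnable model can be explained efficiently by a few of its own examples. Relative to the cost of fitting the model, it can. The number of examples and the learner's effort depend only on the VC dimension and the desired accuracy, and no triangular structure is required. Our learner is not the Sinkhorn fixed point of Yang et al. (2018), but the two share a principle: the teacher's selection and the learner's policy are determined jointly, each as a response to the other.

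Three questions remain. First, we do not settle the conjecture of Floyd and Warmuth (1995) that $O(d)$ examples suffice. Second, our size bound is larger than the $O(d^2)$ available without limits on computation, and we do not know whether efficiency must cost examples. Third, our oracle minimizes error on data that may fit no concept. We do not know whether an oracle that only finds consistent concepts would be enough.

## 7 Supplementary Material: Efficient Cooperative Inference

### 7.1 Tools and parameters

We use four standard results.

**(T1)** A class of VC dimension at most $d$ has at most $(w+1)^d$ restrictions to $w$ points (Sauer, 1972). Its dual class has VC dimension less than $2^{d+1}$ (Assouad, 1983).

**(T2)** There is an absolute constant $C\ge1$ with the following property. Take a class of binary functions on a finite set, with VC dimension at most $d'\ge1$, and draw $b'$ independent points from any distribution. The expected maximum deviation between empirical and true means is at most $C\sqrt{d'/b'}$ (Vershynin, 2018, Section 8.3).

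**(T3)** Let $\phi_1,\dots,\phi_N\in[0,1]^S$ and $p_t(x)\propto\exp\big(\eta\sum_{i<t}\phi_i(x)\big)$, where $\eta=\sqrt{8\ln m/N}$ and $\phi_t$ may depend on $p_t$. Then (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)
$$\max_x\frac1N\sum_t\phi_t(x)\le\frac1N\sum_t\langle p_t,\phi_t\rangle+\sqrt{\frac{\ln m}{2N}}.$$

**(T4)** A continuous convex–concave function on a product of compact convex subsets of Euclidean spaces has a saddle point (Sion, 1958).

Set
$$b=\left\lceil\frac{4C^2d}{\kappa^2}\right\rceil,\quad r=\left\lceil d+1+2\log_2\frac{2C}{\kappa}\right\rceil,\quad n=\left\lceil\frac{2r(r+1)}{\kappa}\right\rceil,\quad R_0=\left\lceil\frac{600\,dG^2}{\gamma}\right\rceil.$$
All four numbers are at most an absolute constant times a fixed power of $dG/\gamma$. Their logarithms are therefore $O\big((1+\ln K)\ln(d/\gamma)\big)$, and we can fix $K$ so that
$$2\ln(32en/\gamma)\le G,\qquad \log_2(nR_0+1)\le G.\tag{3}$$
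Since $1/\kappa=O(dG^2/\gamma^2)$ and $r=O(d+G)$, we have $n,b=O(d^3G^4/\gamma^4)$. Note also that $\tau G\le1$.

A list $B$ *approximates* $p$ if $|B(h)-p(h)|\le\kappa$ for all $h\in\mathcal H$. The error indicators $x\mapsto\mathbf 1[h(x)\ne c(x)]$ form a class of VC dimension at most $d$. By (T2) and Markov's inequality, $b$ independent draws from $p$ approximate $p$ with probability at least $1/2$. The teacher can test this with two oracle calls, since a negative weight can be expressed by reversing a label. So an approximating list is found in an expected constant number of trials.

In the next two subsections, *efficiently* means in expected time polynomial in $m$, $d$, $1/\gamma$ and the length of an explicit list of the values of $V$ with their probabilities.

### 7.2 Proof of Lemma 4.4

We also show that $B$ or $U$ can be found efficiently.

**Step 1: Collecting failed attempts.** Let $N$ be the least power of two that is at least $\max\{2,\ln m/(2\kappa^2)\}$. Generate $p_1,\dots,p_N$ as in (T3), with $\phi_t$ defined as follows.

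Choose a list $B_t$ that approximates $p_t$, and test whether it satisfies (a). The test compares $\ell_{B_t}(V)$ with $\ell_{B_t}(V^{x,1-c(x)})$ for each $x$ and each value of $V$. If (a) holds, stop. Otherwise let $x_t$ be a point at which it fails. Let $h_t(V)$ be a minimizer of $B_t$ over $V$, chosen to err at $x_t$ whenever possible. Put
$$\phi_t(x)=\Pr[h_t(V)\text{ errs at }x].$$

Then $\phi_t(x_t)>\gamma$. Since $B_t$ approximates $p_t$,
$$\langle p_t,\phi_t\rangle=\mathbb E\,p_t(h_t(V))\le\mathbb E\,\ell_{p_t}(V)+2\kappa\le v+2\kappa.$$
If all $N$ attempts fail, (T3) gives $\frac1N\sum_t\phi_t(x)\le v+3\kappa$ for every $x$.

**Step 2: Bounding the number of attempts.** If $N>2^r$, draw $2^r$ indices independently and uniformly. For a fixed value of $V$, consider the functions $t\mapsto\mathbf 1[h_t(V)\text{ errs at }x]$, indexed by $x\in S$. By (T1) they have VC dimension less than $2^{d+1}$. By (T2) their expected maximum deviation is at most $C\sqrt{2^{d+1-r}}\le\kappa/2$.

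Averaging over $V$ gives the same bound for the functions $t\mapsto\phi_t(x)$. With probability at least $1/2$, the draw therefore changes no average by more than $\kappa$. Repeat the draw until this happens.

In either case, after renumbering we have an index set $J_0$ of size $2^s$, with $1\le s\le r$. Let $I$ be uniform in $J_0$ and independent of $V$. Put $z=(V,I)$ and $g=h_I(V)$. Then
$$\Pr[g\text{ errs at }x]\le v+4\kappa\qquad\text{for all }x\in S.\tag{4}$$
Let $\Delta(z,t)$ be the set of points of $S$ at which $h_t(V)$ and $g$ disagree. For every $t\in J_0$,
$$\Pr[x_t\in\Delta(z,t)]\ge\gamma-v-4\kappa\ge\gamma/2.\tag{5}$$

**Step 3: Pruning.** We construct sets $J_0\supset J_1\supset\dots\supset J_s$, each half the size of the previous one. At *level* $j$, the *mass* of a set of pairs $(z,t)$ is its probability when $t$ is uniform in $J_j$ and independent of $z$.

Initially $U$ is empty, and a pair is *live* if $x_t\in\Delta(z,t)$. The *load* of a point $x$ is the mass of the live pairs with $x\in\Delta(z,t)$.

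Put $\rho=\kappa/(2r)$. To *prune* a level, repeat the following while some point $x$ has load greater than $\rho$: add $x$ to $U$, and kill all live pairs at that level with $x\in\Delta(z,t)$. Each level adds at most $1/\rho$ points. Hence $|U|\le(r+1)/\rho\le n$ throughout.

Prune level $0$. If the killed mass is at least $\gamma/8$, let $g'=h_{I'}(V)$ for an independent uniform $I'\in J_0$. Then $g'$ also satisfies (4), and (b) holds. Otherwise, by (5), the remaining live mass is at least $3\gamma/8$, and we continue.

**Step 4: Halving.** For $j=1,\dots,s$, divide $J_{j-1}$ into two equal halves, keep one as $J_j$, and prune level $j$. We specify which half below. All loads are at most $\rho$ after level $j-1$ is pruned, so they are at most $2\rho$ before level $j$ is pruned.

Let $\alpha_j(z)$ be the fraction of $t\in J_j$ for which $(z,t)$ is live after level $j$ is pruned. Let $\beta_j(z)$ be the fraction killed at that level. Put
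$$w_0(z)=1,\qquad w_j(z)=\prod_{i=1}^j\big(1-\beta_i(z)\big).$$
The live fraction before pruning is $\alpha_j+\beta_j$, and its average over the two possible halves is $\alpha_{j-1}$. We keep a half for which
$$\mathbb E\big[w_{j-1}(\alpha_j+\beta_j)\big]\ge\mathbb E\big[w_{j-1}\alpha_{j-1}\big].$$
Since $\alpha_j\le1$ and $w_{j-1}\beta_j=w_{j-1}-w_j$,
$$w_j\alpha_j\ge w_{j-1}(\alpha_j-\beta_j)=w_{j-1}(\alpha_j+\beta_j)-2(w_{j-1}-w_j).$$
Taking expectations and summing over $j$ gives
$$\mathbb E[w_s\alpha_s]\ge\mathbb E\,\alpha_0-2\,\mathbb E[1-w_s].$$

The set $J_s$ has a single element $t$, and every live pair at level $s$ contributes to the load of $x_t$. Thus $\mathbb E\,\alpha_s\le\rho$, and
$$\mathbb E[1-w_s]\ge\tfrac12\left(\tfrac{3\gamma}8-\rho\right)\ge\tfrac\gamma8.\tag{6}$$

**Step 5: Constructing $g'$.** Given $z$, draw $t_j$ uniformly from $J_j$, independently for $j=1,\dots,s$. If some pair $(z,t_j)$ was killed at level $j$, take the least such $j$ and set $g'=h_{t_j}(V)$. Otherwise set $g'=g$.

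The first case has probability $\mathbb E[1-w_s]\ge\gamma/8$ by (6). In that case $g$ and $g'$ differ at the point of $U$ that killed the pair.

For any $x$, the pairs killed at level $j$ with $x\in\Delta(z,t)$ have mass at most $2\rho$. Hence $\Pr[g'(x)\ne g(x)]\le2\rho s\le\kappa$. Together with (4), this proves (b).

There are at most $N$ attempts at every step, so all the quantities used can be computed efficiently. $\square$

### 7.3 Proof of Lemma 4.5

We also show that $B$ can be found efficiently from $U$.

A *policy* $\pi$ assigns to each value of $V$ a distribution on its options of finite cost. Which costs are finite does not depend on $p$. Finite costs lie in $[0,1]$, are concave in $p$, and satisfy $a_u^p\ge a_0^p$.

Let $q(\pi)$ be the probability that $\pi$ splits, and let $H(\pi)$ be the expected entropy of $\pi(\cdot\mid V)$, in nats. The version space obtained by following $\pi$, with a fair coin at the split, has risk
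$$\mathrm{risk}(\pi)=\max_p\ \mathbb E\sum_i\pi(i\mid V)\,a_i^p(V)\ \ge\ v.\tag{7}$$

**Step 1: The game.** Define
$$F(\pi,p)=\mathbb E\sum_i\pi(i\mid V)\,a_i^p(V)-\tau H(\pi),\qquad \Phi(p)=-\tau\,\mathbb E\ln\sum_i e^{-a_i^p(V)/\tau}.$$
Substituting (1) gives
$$F(\pi,p)=\Phi(p)+\tau\,\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid V)\,\big\|\,\pi^p(\cdot\mid V)\big).\tag{8}$$
Thus $\min_\pi F(\pi,p)=\Phi(p)$. Let $\Phi^*=\max_p\Phi(p)$. By (T4) there is a policy $\pi^*$ with $\max_pF(\pi^*,p)=\Phi^*$, that is,
$$\mathrm{risk}(\pi^*)=\Phi^*+\tau H(\pi^*).\tag{9}$$

**Step 2: The equilibrium policy splits often.** Fix $p$ and put $A=\frac12(p(g)+p(g'))$. We always have $a_0^p(V)\le A$. If $g$ and $g'$ differ at $u\in U$, then also $a_u^p(V)\le A$, so the sum defining $\Phi$ is at least $2e^{-A/\tau}$. By (b),
$$\Phi^*\le v+5\kappa-\frac{\tau\gamma\ln2}{8}\le v-\frac{\tau\gamma}{32}.$$
With (7) and (9), this gives
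$$H(\pi^*)\ge\gamma/32,\qquad \mathrm{risk}(\pi^*)\le v+\tau H(\pi^*).$$

A distribution that puts mass $q$ on at most $n$ options and the rest on one option has entropy at most $q\ln(en/q)$. This bound is concave in $q$. Writing $q^*=q(\pi^*)$ and using $\ln y\le\sqrt y$, we obtain
$$\gamma/32\le H(\pi^*)\le q^*\ln(en/q^*)\le\sqrt{enq^*}.$$
Hence $en/q^*\le(32en/\gamma)^2$. By (3), $H(\pi^*)\le Gq^*$. Therefore
$$q^*\ge\frac{\gamma}{32G},\qquad \mathrm{risk}(\pi^*)\le v+\tau Gq^*.\tag{10}$$

**Step 3: Finding a distribution.** Put $\zeta=\tau\gamma/64$ and $\xi=2\tau\zeta^2$. We find $p$ with $\Phi(p)\ge\Phi^*-\xi$.

For any $p$, follow $\pi^p$ and then take a minimizer of $p(h)$ in the resulting version space. Let $\phi(x)$ be the probability that this concept errs at $x$. For all $p'$,
$$\Phi(p')\le F(\pi^p,p')\le\langle p',\phi\rangle-\tau H(\pi^p)=\Phi(p)+\langle p'-p,\phi\rangle.$$
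Run (T3) with these vectors for $\max\{1,\lceil\ln m/(2\xi^2)\rceil\}$ steps. The average of $\Phi$ over the iterates is then at least $\Phi^*-\xi$. Both $\phi$ and $\Phi$ are efficiently computable, so we can take $p$ to be the best iterate.

Since $F(\pi^*,p)\le\Phi^*$, equation (8) bounds the expected divergence of $\pi^*$ from $\pi^p$ by $2\zeta^2$. By Pinsker's and Jensen's inequalities, their expected total variation distance is at most $\zeta$. By (10), $\zeta\le\tau Gq^*/2\le q^*/2$. Hence
$$q(\pi^p)\ge q^*/2,\qquad \mathrm{risk}(\pi^p)\le v+\tfrac32\tau Gq^*.\tag{11}$$

**Step 4: Replacing the distribution by examples.** Let $B$ approximate $p$. Each finite cost changes by at most $\kappa\le\tau/4$, so each probability in (1) changes by a factor of at most $e^{1/2}<2$. The learner's actual policy $\sigma$ therefore satisfies
$$\tfrac14\pi^p(u\mid V)\le\sigma(u\mid V)\le\pi^p(u\mid V)\qquad(u\in U).$$

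By the upper bound, $\sigma$ arises from $\pi^p$ by moving probability from splits to option $0$. Option $0$ is cheapest under every distribution on $S$, so $\mathrm{risk}(\sigma)\le\mathrm{risk}(\pi^p)$.

By the lower bound and (11), $q=q(\sigma)\ge q^*/8$. Now (10) and (11) give $q\ge\gamma/(256G)$ and $\mathrm{risk}(\sigma)\le v+12\tau Gq$. $\square$

### 7.4 Proof of Theorem 4.2

We describe the efficient teacher. Its success with positive probability also proves that $D$ exists.

**Simulating the learner.** Suppose that $t<R_0$ rounds have been fixed. The teacher runs the learner independently $M$ times on these rounds. Let $\widehat V$ be uniform over the $M$ resulting version spaces.

Put $\theta=\tau\gamma/512$. We require that the expectations under $\widehat V$ and under $V_t$ differ by at most $\theta$ for each of the following $[0,1]$-valued functions of a version space $V$:

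1. $\ell_p(V)$, for every $p$;
2. the probability of a split from $V$, for every round $(U,B)$ with $|U|\le n$ and $|B|=b$;
3. the expected value of $\ell_p$ after such a round from $V$, for every $(U,B)$ and $p$;
4. the indicator that some minimizer of $B$ over $V$ errs at $x$, for every list $B$ of $b$ examples and every $x\in S$.

There are at most $(m+1)^{n+b}$ rounds. The functions are $1$-Lipschitz in $p$ for the $\ell_1$ norm, and the simplex has a $\theta/4$-net of size at most $(12/\theta)^m$. By Hoeffding's inequality and a union bound,
$$M=O\!\left(\theta^{-2}\Big[(n+b)\ln(m+1)+m\ln(1/\theta)+\ln(R_0/\delta)\Big]\right)$$
runs meet the requirement with probability at least $1-\delta/R_0$.

**The teacher.** The teacher applies the procedure of Section 7.2 to $\widehat V$. In case (a), it takes the list found as $B_*$ and stops. In case (b), it applies Section 7.3 and appends the round $(U,B)$. It gives up if it completes $R_0$ rounds. The running times of these procedures do not depend on the hypothesis about the risk, so the expected total time is polynomial, as claimed.

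With probability at least $1-\delta$, every simulation meets the requirement. We assume this from now on.

**The invariant.** Let $q_t$ be the true probability of a split in round $t$. We show by induction that every completed round satisfies
$$q_t\ge\frac{\gamma}{512G},\qquad \mathrm{risk}(V_t)\le26\,\tau G\sum_{i\le t}q_i.\tag{12}$$
The risk bound holds for $t=0$ because $c\in\mathcal H$. Suppose it holds for some $t<R_0$. Lemma 4.6 and (3) give $\sum_{i\le t}q_i\le dG$, so
$$\mathrm{risk}(\widehat V)\le26\,\tau dG^2+\theta=0.13\gamma+\theta\le\gamma/4.$$
Thus Lemma 4.4 applies to $\widehat V$.

In case (b), let $\hat q\ge\gamma/(256G)$ be the split probability from $\widehat V$ given by Lemma 4.5. Then $2\theta\le\tau G\hat q\le\hat q$. It follows that $q_{t+1}\ge\hat q-\theta\ge\hat q/2$, and that
$$\mathrm{risk}(V_{t+1})\le\mathrm{risk}(V_t)+12\,\tau G\hat q+2\theta\le\mathrm{risk}(V_t)+26\,\tau Gq_{t+1}.$$
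This proves (12).

**Termination.** If $R\le R_0$ rounds are completed, then (12) and Lemma 4.6 give $R\gamma/(512G)\le dG$. Hence $R\le512\,dG^2/\gamma<R_0$, and the teacher stops in case (a).

By the fourth item of the requirement, for every $x\in S$ the probability that some minimizer of $B_*$ over $V_R$ errs at $x$ is at most $\gamma+\theta\le\varepsilon$. This is (2). Finally,
$$|D|\le R_0(n+b)+b=O\!\left(d^4G^6/\gamma^5\right),$$
and the learner makes at most $R_0(2n+1)+1$ oracle calls, each on at most $R_0+b+1$ points. $\square$
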